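# Sharing Bandwidth Without Coordination: The Many-Operator Capacity for Real-time Traffic on a Collision Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—Operators that pool spectrum for real-time traffic normally have to compare their loads within every packet deadline. We determine how much of the pooling gain survives if they never do. In our model, $m$ operators have independent private loads, bandwidth is finely divisible, overlapping transmissions are erased, and erasure coding is allowed. To a load with distribution function $F$ we attach the number $\Phi=e\int_{1/e}^1(1+\ln u)F^{-1}(u)\,du$. No coordination-free policy is lossless with less bandwidth than the sum of the operators' values of $\Phi$. For log-concave loads of bounded variance, we construct a policy that needs only $O(\sqrt{m\log m})$ more and serves every operator with probability at least $1-1/m$. Thus many operators with Gaussian loads need the mean plus $0.895$ standard deviations each. For identically distributed loads of any law with finite mean, we find the optimal timely throughput at every bandwidth as $m\to\infty$, and we show that the lossless threshold is within $6.2\%$ of $\Phi$. We also treat delayed coordination, and Gaussian channels at high SNR with interference treated as noise.

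*Index Terms*—Bandwidth sharing, real-time traffic, collision channel, effective bandwidth

## I. Introduction

Real-time packets expire, so an operator cannot absorb a burst by queueing. It must hold enough spectrum for its peaks, and much of that spectrum is usually idle. George and Joseph [1] showed that operators can recover this waste by lending each other timeslots. Their policy assigns the slots after seeing all arrivals of the current period. Competing networks must therefore exchange their loads faster than the packet deadline, and [1] ends by asking for a scheme that avoids this. The later scheme of [2] adjusts an exclusive partition of the slots at long intervals. Its benchmark is the best static partition, which cannot follow the bursts of individual periods.

A basic question remains. *How much of the multiplexing gain is available to operators that know nothing about each other's current loads?*

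Suppose that each of many operators has a Gaussian load with mean $\mu$ and standard deviation $\sigma$. On its own, an operator needs bandwidth $\mu+4.265\sigma$ to fail in only one period out of $10^5$, and the margin grows without bound as the target is tightened. With full coordination, the need per operator tends to $\mu$. We prove that with no coordination at all, the least bandwidth per operator at which the loss vanishes tends to $\mu+0.895\sigma$.

For general log-concave loads, the answer is a sum of one term per operator. A load $A$ with distribution function $F$ contributes

$$\Phi(A)=e\int_{1/e}^{1}(1+\ln u)\,F^{-1}(u)\,du. \tag{1}$$

For a constant load, $\Phi$ is the load itself, as in time division. For a rare on–off load it is about $e$ times the mean, as in slotted ALOHA.

The reason for (1) is as follows. Cut each load into thin layers. The layer at height $t$ is needed when $A>t$; give it the *size* $x=-\ln F(t)$. If layers of different operators share a slot, the slot is idle with probability $e^{-\sum x}$. We show that a slot is best used when its sizes add up to one. Layers of size above one get private slots, and the others must be packed into bins of size one. Log-concavity allows a packing with no waste, and coding across many slots repairs the collisions.

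### A. Main Contributions

All results assume independent loads and finely divisible bandwidth.

1) We prove that lossless coordination-free sharing needs bandwidth $\sum_i\Phi(A_i)$, for any number of operators and any load laws with finite means. We give a policy that attains this bound up to explicit error terms for *regular* loads, a class that includes all log-concave ones (Theorem 1).
2) For identically distributed loads, we determine the many-operator timely throughput at every bandwidth (Theorem 2). For every $m\ge2$, we decide exactly when such operators can beat a fixed partition, and we bound what they can gain without coding (Theorem 3).
3) We extend Theorem 1 to delayed load information under the Markov traffic of [1] (Theorem 4), and to power control with interference treated as noise (Theorem 5).

### B. Organization of the paper

Section II reviews earlier work and Section III sets up the model. Section IV gives the policy and the theorems, Section V evaluates the formulas, and Section VI concludes. Proofs are in the appendices.

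## II. Related Work

**On sharing between operators:** We use the frame-based traffic and timely throughput of [3], as does [1]. In [1] and [2], every slot is assigned to one operator, so there are no collisions. Incentives for sharing unlicensed spectrum are studied in [4].

**On collision channels:** The factor $e$ goes back to ALOHA [5]. Massey and Mathys [6] found the capacity region of the collision channel without feedback, for fixed rates and unsynchronized users. We take from them the use of erasure codes against collisions. Our operators are synchronized, and the uncertainty lies in their rates. For on–off users, letting a group of suitable size contend for each slot is the idea of the urn scheme [7]. Minero, Franceschetti and Tse [8] study random on–off activity at a receiver that can decode superposed signals. Luo and Ephremides [9] characterize the privately chosen rates that a common receiver can decode. Interference cancellation can overcome the factor $1/e$ [10], but here it would require clients to decode other operators' transmissions, which we exclude. To our knowledge, the least bandwidth for general random loads on a collision channel has not been determined before.

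**On effective bandwidths and packing:** Classical effective bandwidths [11] describe sources served by one scheduler. The functional $\Phi$ plays that role when there is no scheduler. It is a distortion functional in the sense of [12]. The fact that item sizes with a decreasing density can be packed perfectly, and the folding argument that shows it, come from probabilistic bin packing [13], [14]. Filling a band from its two ends is the two-stack device of [15]. Treating power levels as separate channels follows [16].

**TABLE I: Notation**

| Notation | Description |
|---|---|
| $m$, $W$ | Number of operators; total bandwidth of a period |
| $A_i$, $F_i$ | Load of operator $i$; its distribution function |
| $a_i(z)$, $Z_i$ | The quantile $F_i^{-1}(e^{-z})$; the rank with $A_i=a_i(Z_i)$ |
| $S_i$, $Y_i$ | Set on which $i$ transmits; measure of its collision-free part |
| $D_i$, $L$ | Load delivered by $i$; total expected loss |
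| $s_i$ | Scale of a regular load |
| $\rho_i(x)$ | Bandwidth needed by the layers of $i$ of size $x$ (a density) |

## III. System Model

We consider $m\ge2$ operators in one region. Regions that do not interfere can be treated separately. The time–frequency resource of a period is the interval $[0,W]$, measured in slots, and $|\cdot|$ denotes Lebesgue measure. If each operator owns $T$ slots, then $W=mT$.

**Arrivals:** At the start of a period, operator $i$ learns its load $A_i\ge0$. This is the amount of interference-free resource needed for its packets, all of which expire at the end of the period. The loads are independent, with finite means and known distributions.

**Wireless channel:** Operator $i$ transmits on a measurable set $S_i\subseteq[0,W]$. Overlapping transmissions are erased, so it is left with

$$Y_i=\Big|S_i\setminus\bigcup_{j\ne i}S_j\Big|.$$

**Coding:** The delivered load always satisfies $0\le D_i\le\min(A_i,Y_i)$. An operator may protect any amount $B_i\le A_i$ with an ideal erasure code spread over $S_i$, and then $D_i=B_i$ whenever $Y_i\ge B_i$. A policy is *uncoded* if $|S_i|\le A_i$ and $D_i=Y_i$.

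**Timely throughput:** Operator $i$ has timely throughput $E[D_i]$. The total loss is $L=\sum_iE[A_i-D_i]$. An *outage* occurs if $D_i<A_i$ for at least one $i$.

Unlike [1], we allow collisions, we count deliveries per operator and not per client, and we include protection against channel noise in the load.

### A. Coordination-Free Sharing

A policy is *coordination-free* if $S_i$ depends only on $A_i$, on private randomness, and on a common seed independent of the loads. We assume that the event $\{\omega\in S_i\}$ is jointly measurable in $\omega$ and the randomness. The operators may agree on anything in advance, but there is no signalling or sensing within a period. If loads are independent across periods, the whole past can be put in the seed. Our lower bounds then also cover policies that learn from earlier collisions.

### B. Regular Loads

Let $F_i^{-1}(u)=\inf\{t:F_i(t)\ge u\}$ and $a_i(z)=F_i^{-1}(e^{-z})$ for $z>0$. By randomizing privately at atoms, operator $i$ can compute a *rank* $Z_i$, exponential with mean one, such that $A_i=a_i(Z_i)$. Small ranks correspond to large loads.

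The load $A_i$ is *regular with scale* $s_i$ if $a_i$ is convex on $(0,1]$ and $z|a_i'(z)|\le s_i$ there. Here $a_i'$ is the left derivative.

**Lemma 1.** *(a) If $X$ has a log-concave density and variance $\sigma^2$, then $\max(X,0)$ is regular with scale $6\sigma$.*

*(b) If $A$ is a sum of independent Bernoulli variables and has variance $\sigma^2$, then $A$ has the law of $\lceil\tilde A\rceil$ for some $\tilde A$ that is regular with scale $15\sigma+5$.*

## IV. Coordination-Free Sharing Policy

The policy rests on the following form of the packing result of [13], [14].

**Lemma 2.** *Let $f:(0,1]\to[0,\infty)$ be nonincreasing, with $\int_0^1xf(x)\,dx<\infty$. There is a measure $\nu$ on finite tuples $(x_1,\dots,x_n)$ of positive numbers with sum one such that, for every measurable $\varphi\ge0$,*

$$\int\sum_l\varphi(x_l)\,d\nu=\int_0^1\varphi(x)f(x)\,dx. \tag{2}$$

*Taking $\varphi(x)=x$ shows that $\nu$ has total mass $\int_0^1xf(x)\,dx$.*

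Let the loads be regular, and fix a target outage probability $\varepsilon\in(0,1)$. Put

$$s=\max_is_i,\qquad v=\Big(\sum_is_i^2\Big)^{1/2},\qquad x_0=\frac{\varepsilon}{2m},\qquad\lambda=\ln\frac{20m^2}{\varepsilon^2}.$$

On $(0,1]$, define $\rho_i(x)=e^{1-x}|a_i'(x)|$ and $\rho=\sum_i\rho_i$. We add a safety margin by setting

$$\rho^+(x)=\rho(x)+16v\sqrt\lambda\,x^{-3/2}+10s\lambda\,x^{-2}\qquad(x_0\le x\le1), \tag{3}$$

and $\rho^+(x)=\rho^+(x_0)$ for $x<x_0$. All these functions are nonincreasing. If $s=0$, only Step 1 below is needed to set up the band, so we assume $s>0$.

---

**Coordination-Free Sharing Policy**

*Once, using only the load distributions:*

1. Give operator $i$ a private band of length $a_i(1)$.
2. Apply Lemma 2 to $\rho^+$ to obtain $\nu$.
3. Label the entries of each tuple independently. An entry $x\ge x_0$ is owned by operator $i$ with probability $\rho_i(x)/\rho^+(x)$, and by nobody with the remaining probability. Entries below $x_0$ have no owner.
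4. Lay out the resulting measure on labelled tuples as a shared band of length $\int_0^1x\rho^+(x)\,dx$.

*In each period, operator $i$ does the following:*

5. Compute $Z_i$. An entry $x$ owned by $i$ is *active* if $x>Z_i$.
6. Encode the whole load. Transmit on the private band, and on each point of the shared band at which $i$ owns an active entry.

---

Step 4 is possible because a finite Borel measure on a Polish space is the image of Lebesgue measure on an interval. The probabilities in Step 3 thus become fractions of bandwidth, and the layout is deterministic.

### A. Optimality

**Theorem 1.** *(a) For any independent loads with finite means, every coordination-free policy satisfies*

$$W\ge\sum_i\Phi(A_i)-eL. \tag{4}$$

*(b) If the loads are also regular, the policy above has outage probability at most $\varepsilon$ and uses bandwidth at most*

$$\sum_i\Phi(A_i)+32v\sqrt\lambda+5s\lambda^2. \tag{5}$$

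The proof is in Appendix A. The loads need not be identically distributed.

Let $W^*(\varepsilon)$ be the infimum of the bandwidths at which a coordination-free policy has outage probability at most $\varepsilon$. For such a policy, the Cauchy–Schwarz inequality gives $L\le\sqrt\varepsilon\sum_iE[A_i^2]^{1/2}$. Combining this with Theorem 1 yields the following.

**Corollary 1.** *Let the loads be regular, with uniformly bounded scales and second moments. If $m\to\infty$ and $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(\sqrt m)$, then*

$$W^*(\varepsilon)=\sum_i\Phi(A_i)+o(m).$$

*If $\varepsilon=m^{-c}$ for a fixed $c\ge1$, the error is $O(\sqrt{m\log m})$.*

**Order of the error:** The last bound cannot be improved in general. Let $A_i=\max(X_i,0)$, with $X_i$ Gaussian of mean $\mu\ge\sigma$ and variance $\sigma^2$, and let $\varepsilon=m^{-8}$. Raise every mean by $\delta=2\sigma\sqrt{(\ln m)/m}$. The likelihood ratio has second moment $e^{m\delta^2/\sigma^2}=m^4$, so the outage probability rises to at most $m^{-2}$ and the loss is $O(1)$. Applying (4) to the raised loads gives $W^*(\varepsilon)\ge m\Phi(A_1)+2\sigma\sqrt{m\ln m}-O(1)$.

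**Contributions to the pool:** Suppose operator $i$ contributes $\Phi(A_i)$. By (5), the pool is adequate up to the error terms. By (4), no subset of operators could serve its traffic losslessly, without coordination, on less than it contributes.

**Indivisible slots:** The shared band can be replaced by whole slots, each assigned an independent uniform point of the band. On the good event of Appendix A, the number of clean shared slots of operator $i$ is then binomial. Its mean is at least $(A_i-a_i(1))^+$, a quantity that is at most $s_i\lambda/2$. By the Chernoff bound, $\lambda\sqrt{s_i}+O(1)$ extra private slots per operator keep the outage probability below $2\varepsilon$.

### B. Arbitrary Loads and Loss Levels

In this subsection the loads are i.i.d. copies of $A$, and $W=mT$ with $T>0$. Let $\mathcal H$ be the set of concave, nondecreasing, 1-Lipschitz functions $H$ on $[0,1]$ with $H(0)=0$. Define

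$$I_H(A)=\int_0^\infty H(\mathrm{Prob}\{A>t\})\,dt,\qquad V(H)=\sup_{n\ge1,\;p\in[0,1]^n}\sum_{l=1}^nH(p_l)\prod_{l'\ne l}(1-p_{l'}).$$

**Theorem 2.** *Let $A$ have finite mean, and let $\ell_m(T)$ be the infimum of $L/m$ over coordination-free policies. Then*

$$\lim_{m\to\infty}\ell_m(T)=\ell(T):=\sup_{H\in\mathcal H}\big[I_H(A)-T\,V(H)\big],$$

*and $\ell_m(T)\ge\ell(T)$ for every $m$. The lossless threshold $T^*=\inf\{T:\ell(T)=0\}$ satisfies*

$$\Phi(A)\le T^*\le\frac{2}{e\ln2}\,\Phi(A),$$

*where $2/(e\ln 2)<1.062$. The lower bound is attained by every regular load. The upper bound is attained when $A$ is uniform on $\{0,1\}$.*

The optimal timely throughput per operator thus tends to $E[A]-\ell(T)$. The next result compares it, for any $m$, with an equal fixed partition, under which each operator loses $\ell_0=E[(A-T)^+]$.

**Theorem 3.** *Let $m\ge2$ and $\ell_0>0$.*

*(a) Some coordination-free policy has $L<m\ell_0$ if and only if $\mathrm{Prob}\{A\ge T\}<1/2$.*

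*(b) Every uncoded coordination-free policy has $L/m\ge\ell_0^2/(T+\ell_0)$.*

By (a), when the median load reaches an operator's share, the entire gain from sharing depends on coordination. By (b), coding is essential for Theorem 1. If $A$ is unbounded, no finite $T$ makes the loss per operator of uncoded policies vanish. The proofs are in Appendices B and C.

### C. Delayed Coordination and Power Control

Consider the traffic of [1]. Each operator has at most $N$ clients, where $N\ge1$. Each client receives zero or one packet per period according to a stationary Markov chain, independently of the other clients. A packet needs one slot.

In a *$d$-delayed policy*, the choice of $S_i$ in period $k$ may use the seed, private randomness and the operator's own arrivals so far. It may also use all operators' arrivals up to period $k-d$, where $d\ge1$. Let $\Phi_i$ be (1) evaluated at the conditional law of $A_i$ given the arrivals up to period $k-d$. Put $\bar\Phi=\sum_iE[\Phi_i]$.

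**Theorem 4.** *Every $d$-delayed policy satisfies $W\ge\bar\Phi-eL$. Some $d$-delayed policy has outage probability at most $2\varepsilon$ with*

$$W=\bar\Phi+m+O\big(\sqrt{mN\lambda}+\sqrt N\lambda^2\big),$$

*where the implied constant is absolute.*

Finally, replace the collision channel by a Gaussian one. Operator $i$ chooses powers $P_i(\omega)\in[0,P]$ without coordination, and its receivers treat interference as noise. Loads are measured in nats, and $Y_i$ is replaced by

$$Y_i^{G}=\int_0^W\ln\Big(1+\frac{P_i(\omega)}{1+\sum_{j\ne i}g_{ji}P_j(\omega)}\Big)d\omega.$$

We assume that all cross gains satisfy $g_{ji}\ge\gamma$ for some $\gamma\in(0,1]$.

**Theorem 5.** *Let $\kappa=1/\gamma+\ln(2/\gamma)$. Every coordination-free policy on this channel satisfies*

$$W\big(\ln(1+P)+e\kappa\big)\ge\sum_i\Phi(A_i)-eL.$$

*For regular loads, outage probability at most $\varepsilon$ is achievable whenever $W\ln(1+P)$ is at least (5).*

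So, in the regime of Corollary 1, power control does not improve on our policy to first order as $P\to\infty$ with $\gamma$ fixed. The proofs of Lemma 1 and of Theorems 4 and 5 are in Appendix D.

## V. Performance Evaluation

### A. Settings

We evaluate the formulas in the limit of many identical operators; the figures are not simulations. With $t_1=F^{-1}(1/e)$, integration by parts in (1) gives

$$\Phi(A)=t_1+e\int_{t_1}^\infty F(t)\ln\frac1{F(t)}\,dt.$$

The two terms are the private and the shared bandwidth per operator. We compare $\Phi$ with the bandwidth that an isolated operator needs for outage probability $10^{-5}$, and with the fully coordinated limit $E[A]$.

### B. Results

**TABLE II: Bandwidth per operator as $m\to\infty$**

| Load | No sharing | No coordination | Full coordination | Gain retained |
|---|---|---|---|---|
| Gaussian, $\mu\ge\sigma$ | $\mu+4.265\sigma$ | $\mu+0.895\sigma$ | $\approx\mu$ | about 79% for $\mu\gg\sigma$ |
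| Exponential, mean 1 | 11.51 | 1.854 | 1 | 92% |
| Uniform on $[0,1]$ | 1.000 | $\frac12\cosh1\approx0.772$ | 0.5 | 46% |

Gaussian loads are truncated at zero, which does not affect $\Phi$ when $\mu\ge\sigma$. In these examples, the fraction of the gain that is retained grows with the weight of the upper tail.

For Theorem 4, suppose every client has arrival probability $\alpha\in(0,1)$ and one-step correlation $r\in(-1,1)$. The average conditional variance per client is $\alpha(1-\alpha)(1-r^{2d})$. By (1), $\Phi$ is $e$-Lipschitz in the Wasserstein-1 distance. The central limit theorem in that distance therefore gives, as $N\to\infty$,

$$E[\Phi_i]=N\alpha+(c_0+o(1))\sqrt{N\alpha(1-\alpha)(1-r^{2d})},\qquad c_0\approx0.895.$$

This is the bandwidth cost of a coordination delay of $d$ periods for many large operators.

## VI. Conclusions

On a collision channel, many operators with independent regular loads can serve almost all their real-time traffic without exchanging current loads. To first order, they need exactly $\Phi(A_i)$ each. For identical operators, coordination becomes indispensable to any gain once the median load reaches an operator's share.

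The lower bounds and Theorem 3 hold for every $m$, but the capacity formulas are exact only as $m\to\infty$. The constants in (5) are not optimized, and that bound is not useful for a handful of operators. The exact capacity for small $m$, and the effect of deadlines that span several periods, remain open.

## Appendix

### A. Proof of Theorem 1

We begin with a family of lower bounds. It holds with any finite measure space of mass $W$ in place of $[0,W]$.

**Lemma 3.** *For every $H\in\mathcal H$ and every coordination-free policy,*

$$L\ge\sum_iE[(A_i-Y_i)^+]\ge\sum_iI_H(A_i)-V(H)\,W.$$

*Proof.* The first inequality follows from $D_i\le\min(A_i,Y_i)$. For the second, condition on the seed, so that the triples $(A_i,Z_i,S_i)$ are independent.

The variable $U_i=1-e^{-Z_i}$ is uniform, and $A_i>t$ exactly when $U_i<\mathrm{Prob}\{A_i>t\}$. Put $w_i=H'(U_i)\in[0,1]$. Then

$$E[w_iA_i]=\int_0^\infty E[w_i\mathbf 1\{A_i>t\}]\,dt=I_H(A_i). \tag{6}$$

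Since $H'$ is nonincreasing, $E[w_i\mathbf 1_{\mathcal E}]\le H(\mathrm{Prob}\{\mathcal E\})$ for every event $\mathcal E$. Let $p_i(\omega)=\mathrm{Prob}\{\omega\in S_i\}$. By independence,

$$\sum_iE[w_iY_i]\le\int_0^W\sum_iH(p_i(\omega))\prod_{j\ne i}(1-p_j(\omega))\,d\omega\le V(H)\,W.$$

Now use $(A_i-Y_i)^+\ge w_i(A_i-Y_i)$, and average over the seed. ∎

*Proof of Theorem 1(a).* Define

$$H_*(p)=\begin{cases}-(1-p)\ln(1-p),&p\le1-1/e,\\1/e,&p>1-1/e.\end{cases}$$

Its derivative is $(1+\ln(1-p))^+$, so $H_*\in\mathcal H$. By (6) and (1), $I_{H_*}(A)=\Phi(A)/e$.

In the sum that defines $V(H_*)$, replacing each $p_l$ by $\min(p_l,1-1/e)$ can only increase the value. After this replacement, write $1-p_l=e^{-x_l}$. Then $H_*(p_l)=x_le^{-x_l}$, and the sum equals $xe^{-x}$ with $x=\sum_lx_l$. Hence $V(H_*)=1/e$, and Lemma 3 gives (4). ∎

We turn to achievability, starting with the packing.

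*Proof of Lemma 2.* Let $b_j=2^{-j}$ and $f_0=f$. Define

$$f_{j+1}(x)=f_j(x)-f_j(b_j-x)\quad\text{for }0<x\le b_{j+1},$$

and $f_{j+1}(x)=0$ for $x>b_{j+1}$. By induction, each $f_j$ is nonnegative and nonincreasing.

For each $j\ge0$ and $x\in(b_{j+1},b_j)$, form the tuple with $2^j$ entries equal to $x$ and $2^j$ entries equal to $b_j-x$. Its sum is one. Give it mass $2^{-j}f_j(x)\,dx$. Stage $j$ then contributes

$$\int_{b_{j+1}}^{b_j}[\varphi(x)+\varphi(b_j-x)]f_j(x)\,dx=\int_0^1\varphi\,(f_j-f_{j+1})\,dx$$

to the left side of (2). For each $x>0$, we have $f_j(x)=0$ for large $j$. So the nonnegative terms $f_j-f_{j+1}$ sum to $f$. ∎

Next, let $G(x)=\sum_i\rho_i(x)\mathbf 1\{Z_i<x\}$ and $p(x)=1-e^{-x}$. Regularity gives $\rho_i(x)\le es_i/x$.

**Lemma 4.** *With probability at least $1-\varepsilon$, we have $\min_iZ_i>x_0$ and $G(x)\le p(x)\rho^+(x)$ for all $x\in[x_0,1]$.*

*Proof.* The first condition fails with probability at most $mx_0=\varepsilon/2$.

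Partition $[x_0,1]$ into cells according to the pair $(\lfloor\rho(x)/s\rfloor,\lfloor mx/x_0\rfloor)$. Both coordinates are monotone, and $\rho\le ems/x_0$. The cells are therefore intervals, and their number is at most $1+(e+1)m/x_0\le10m^2/\varepsilon$.

Fix a cell $J$ with endpoints $x^-\le x^+$. Then $x^+-x^-\le x_0/m$ and $x^+\le2x^-$. Put

$$r_i=\sup_J\rho_i\le\frac{es_i}{x^-},\qquad G_J=\sum_ir_i\mathbf 1\{Z_i<x^+\}.$$

All the $\rho_i$ are nonincreasing, so $\sum_ir_i=\sup_J\rho$. For every $x\in J$, we thus have $\sum_ir_i\le\rho(x)+s$ and $G(x)\le G_J$. Moreover,

$$E[G_J]\le p(x^+)\rho(x)+s\le p(x)\rho(x)+(e+1)s,$$

$$\operatorname{Var}G_J\le x^+\sum_ir_i^2\le\frac{4e^2v^2}{x},\qquad\max_ir_i\le\frac{2es}{x}.$$

By Bernstein's inequality [17], with probability at least $1-e^{-\lambda}$,

$$G_J\le E[G_J]+\sqrt{2\lambda\operatorname{Var}G_J}+\tfrac23\lambda\max_ir_i.$$

Since $\lambda>4$, on this event every $x\in J$ satisfies

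$$G(x)\le p(x)\rho(x)+8v\sqrt{\lambda/x}+5s\lambda/x\le p(x)\rho^+(x).$$

The last step uses (3) and $p(x)\ge x/2$. A union bound over the cells costs at most $(10m^2/\varepsilon)e^{-\lambda}=\varepsilon/2$. ∎

*Proof of Theorem 1(b).* We first bound the bandwidth. The function $a_i$ is convex and nonincreasing on $(0,1]$, so

$$a_i(z)=a_i(1)+\int_z^1|a_i'(x)|\,dx.$$

Substitute $u=e^{-z}$ in (1) and use $\int_0^x(1-z)e^{1-z}dz=xe^{1-x}$. This gives

$$\Phi(A_i)=\int_0^1(1-z)e^{1-z}a_i(z)\,dz=a_i(1)+\int_0^1x\rho_i(x)\,dx.$$

By (3), the shared band has length at most

$$\int_0^1x\rho(x)\,dx+32v\sqrt\lambda+10s\lambda\Big(\frac12+\ln\frac1{x_0}\Big).$$

Since $\frac12+\ln(1/x_0)\le\lambda/2$, adding the private bands gives (5).

Now fix ranks in the event of Lemma 4, which we call the good event. If $Z_i\ge1$, then $A_i\le a_i(1)$ and the private band suffices. Suppose that $Z_i<1$.

Under the labelling of Step 3, the entries of a tuple are active independently. An entry $x\ge x_0$ is active with probability $G(x)/\rho^+(x)\le1-e^{-x}$, and smaller entries are never active. The entries sum to one. Hence all entries other than $x_l$ are inactive with probability at least $e^{-(1-x_l)}$.

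Operator $i$ is alone wherever the tuple has exactly one active entry and $i$ owns it. Therefore, by (2),

$$\begin{aligned}Y_i-a_i(1)&\ge\int\sum_l\frac{\rho_i(x_l)}{\rho^+(x_l)}\mathbf 1\{x_l>Z_i\}\,e^{-(1-x_l)}\,d\nu\\&=\int_{Z_i}^1\rho_i(x)e^{-(1-x)}\,dx=a_i(Z_i)-a_i(1).\end{aligned}$$

So $Y_i\ge A_i$ for every $i$, and there is no outage. ∎

### B. Proof of Theorem 2

Lemma 3 gives $\ell_m(T)\ge\ell(T)$. For the reverse bound, first let $A$ have finite support $\mathcal A$.

A *pattern* is a tuple $(\varphi_1,\dots,\varphi_n)$ of functions from $\mathcal A$ to $[0,1]$. With $p_l=E[\varphi_l(A)]$, its *profile* is

$$y(a)=\sum_l\varphi_l(a)\prod_{l'\ne l}(1-p_{l'}).$$

Let $\mathcal Y$ be the convex hull of all profiles, and fix $y\in\mathcal Y$. For large $m$, we realize $y$ as follows. Divide the band among the finitely many patterns according to their weights. Divide the part for a pattern of length $n$ equally among all ordered tuples $(i_1,\dots,i_n)$ of distinct operators. Identify each piece with the cube $[0,1]^n$, and let operator $i_l$ transmit where coordinate $l$ is below $\varphi_l(A_{i_l})$.

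Given $A_i$, the variable $Y_i$ is a fixed finite combination of bounded U-statistics of the other loads. It has mean $Ty(A_i)$ and variance $O(1/m)$. Let operator $i$ encode $B_i=\min\{A_i,(Ty(A_i)-\delta)^+\}$. This amount is delivered with probability tending to one. Letting $\delta\to0$ and optimizing over $y$,

$$\limsup_m\ell_m(T)\le\inf_{y\in\mathcal Y}\ \max_{w\in[0,1]^{\mathcal A}}E\big[w(A)(A-Ty(A))\big].$$

The objective is affine in each variable, both sets are convex, and the set of $w$ is compact. By the minimax theorem, the infimum and the maximum can be exchanged.

Given $w$, define

$$H(p)=\max\big\{E[w(A)\varphi(A)]:\ \varphi\in[0,1]^{\mathcal A},\ E[\varphi(A)]=p\big\}.$$

This is the integral of the decreasing rearrangement of $w(A)$, so $H\in\mathcal H$. By construction, $\sup_yE[w(A)y(A)]=V(H)$. Taking $\varphi(a)=\mathbf 1\{a>t\}$ and integrating over $t$ gives $E[w(A)A]\le I_H(A)$. Hence $\limsup_m\ell_m(T)\le\ell(T)$.

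For general $A$, round down and truncate to a finitely valued $A'\le A$ with $E[A-A']\le\delta$, and serve only $A'$. Since $I_H(A')\le I_H(A)$, this costs at most $\delta$. The limit formula follows.

The formula implies $T^*=\sup_{H\ne0}I_H(A)/V(H)$. Taking $H=H_*$ gives $T^*\ge\Phi(A)$. For regular loads, Theorem 1(b) with $\varepsilon=1/m$ gives equality, because an event of vanishing probability carries a vanishing part of $E[A_i]$.

For the upper bound, let $p=1-e^{-x}$ with $0<x\le1$. Choose an integer $n\ge1$ with $nx\in[\ln2,2\ln2]$. Then

$$n(1-p)^{n-1}H_*(p)=nxe^{-nx}\ge\tfrac12\ln2.$$

Since $V(H)\ge nH(p)(1-p)^{n-1}$, we obtain

$$\frac{H(p)}{V(H)}\le\frac2{\ln2}H_*(p).$$

This also holds for $p>1-1/e$, where $H(p)/V(H)\le1=eH_*(p)$. Integrating gives $T^*\le2\Phi(A)/(e\ln2)$.

For tightness we use the following fact:

$$V(H_\theta)=\theta\qquad\text{for }H_\theta(p)=\min(p,\theta),\quad\tfrac12\le\theta\le1. \tag{7}$$

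To prove it, bound $H_\theta(p)$ by $\theta\min(2p,1)$, and then reduce each $p_l$ to at most $1/2$. The sum defining $V$ is now at most $2\theta$ times the probability that exactly one of $n$ independent events occurs. That probability is at most the probability of an odd number, which is $\frac12\big(1-\prod_l(1-2p_l)\big)\le\frac12$. The choice $n=1$, $p_1=1$ gives equality.

If $A$ is uniform on $\{0,1\}$, then $\Phi(A)=(e\ln2)/2$, and $H_{1/2}$ gives $T^*\ge1$. ∎

### C. Proof of Theorem 3

*(a)* Let $\theta=\mathrm{Prob}\{A\ge T\}$. If $\theta\ge1/2$, then $I_{H_\theta}(A)=\theta T+\ell_0$. Lemma 3 and (7) give $L\ge m\ell_0$.

If $\theta<1/2$, choose $\delta\in(0,T)$ with $\theta'=\mathrm{Prob}\{A>T-\delta\}<1/2$. Let operators 1 and 2 join their bands, and leave the others unchanged. They send $\min(A_i,T+\delta)$ uncoded from opposite ends of the joint band. Put $u_i=\min\{(A_i-T)^+,\delta\}$. The overlap is lost to both, and it is at most

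$$u_1\mathbf 1\{A_2>T-\delta\}+u_2\mathbf 1\{A_1>T-\delta\}.$$

The expected delivered load therefore rises by at least $2E[u_1](1-2\theta')$, which is positive because $\ell_0>0$.

*(b)* Condition on the seed and let $p_i(\omega)=\mathrm{Prob}\{\omega\in S_i\}$. Let $R_i$ be the set of $\omega$ at which $i$ is the first index maximizing $p_j(\omega)$. Put

$$c(\omega)=\sum_ip_i(\omega)-\max_ip_i(\omega),\qquad M=\int_0^Wc\,d\omega=\sum_iE|S_i\setminus R_i|.$$

For every $i$ we have $\sum_{j\ne i}p_j\ge c$. So a transmission at $\omega$ collides with probability at least $1-e^{-c}\ge c/(1+c)$. By Jensen's inequality, the expected loss to collisions is at least

$$\int_0^W\frac{c^2}{1+c}\,d\omega\ge\psi(M),\qquad\text{where }\psi(M)=\frac{M^2}{W+M}.$$

The load that is never sent has mean $L_1=\sum_iE[A_i-|S_i|]$. Since $\sum_i|R_i|=mT$, convexity gives

$$L_1+M\ge\sum_iE[(A_i-|R_i|)^+]\ge m\ell_0.$$

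The function $\psi$ is increasing and 1-Lipschitz. Hence

$$L\ge L_1+\psi(M)\ge\psi(m\ell_0)=\frac{m\ell_0^2}{T+\ell_0}.\qquad∎$$

### D. Proofs of Lemma 1 and Theorems 4 and 5

*Proof of Lemma 1.* We use the fact that a density bounded by $b$ has variance at least $1/(12b^2)$.

*(a)* Let $X$ have density $f$ and distribution function $F$, and let $a(z)=F^{-1}(e^{-z})$. Both $F$ and $1-F$ are log-concave [18]. So $f/F$ is nonincreasing and $h=f/(1-F)$ is nondecreasing. The function $a$ is convex, since it is the inverse of the convex decreasing function $-\ln F$. With $t_1=a(1)$ and $z\le1$,

$$z|a'(z)|=\frac{ze^{-z}}{f(a(z))}\le\frac{1-e^{-z}}{f(a(z))}=\frac1{h(a(z))}\le\frac1{h(t_1)}.$$

For $t\le t_1$ we have $f(t)\le h(t_1)$. For $t\ge t_1$ we have $f(t)\le f(t_1)/F(t_1)=(e-1)h(t_1)$. Hence $1/h(t_1)\le(e-1)\sqrt{12}\,\sigma\le6\sigma$. Replacing $a$ by $\max(a,0)$ preserves convexity and this bound.

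*(b)* The mass function $f$ of $A$ is log-concave, and so are its partial sums from either end. Thus $f(n)/F(n)$ is nonincreasing and $h(n)=f(n)/\mathrm{Prob}\{A\ge n\}$ is nondecreasing on the support.

Define the law of $\tilde A$ by interpolating $\ln F$ linearly between the points of the support, with no mass below the least one. Then $\lceil\tilde A\rceil$ has the law of $A$, and the corresponding function $\tilde a$ is convex and piecewise linear.

Let $n_1$ be the least $n$ with $F(n)\ge1/e$. Take $z\le1$ on the piece where $\tilde a$ falls from $n$ to $n-1$. Then $n\ge n_1$, and

$$|\tilde a'(z)|=\frac1{\ln(F(n)/F(n-1))}\le\frac1{f(n)},\qquad z\le\frac{e}{e-1}(1-e^{-z})\le\frac e{e-1}\mathrm{Prob}\{A\ge n\}.$$

So $z|\tilde a'(z)|\le e/((e-1)h(n_1))$. As in (a), $\max f\le e\,h(n_1)$. Adding an independent uniform variable on $[0,1]$ to $A$ shows that $\max f\ge(12\sigma^2+1)^{-1/2}$. The scale is therefore at most $\frac{e^2}{e-1}\sqrt{12\sigma^2+1}\le15\sigma+5$. ∎

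*Proof of Theorem 4.* Condition on all arrivals up to period $k-d$ and on the seed. The pairs $(A_i,S_i)$ are then independent, so the proof of (4) applies. Averaging gives the lower bound.

Under the same conditioning, each $A_i$ is a sum of at most $N$ independent Bernoulli variables. By Lemma 1(b), operator $i$ can privately generate a regular $\tilde A_i$ of scale at most $13\sqrt N$ with $\tilde A_i\le A_i\le\tilde A_i+1$. Run the policy for the conditional laws of the $\tilde A_i$, and give each operator one extra private slot. Since $\Phi$ is monotone, the conditional outage probability is at most $\varepsilon$ provided that

$$W\ge\sum_i\Phi_i+m+416\sqrt{mN\lambda}+65\sqrt N\lambda^2.$$

The sum $\sum_i\Phi_i$ is a function of at most $mN$ independent client states in period $k-d$. Changing one state changes it by at most one, because $\Phi$ is monotone and $\Phi(A+1)=\Phi(A)+1$. By the bounded differences inequality [17], it exceeds $\bar\Phi+\sqrt{mN\lambda/2}$ with probability at most $e^{-\lambda}\le\varepsilon$. ∎

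*Proof of Theorem 5.* For achievability, run our policy with power $P$ on $S_i$ and power zero elsewhere. Each collision-free unit of bandwidth then carries $\ln(1+P)$ nats.

For the lower bound, associate with any choice of powers the sets

$$S_i=\{(\omega,y):0\le y<\ln(1+P_i(\omega))\}.$$

They form a coordination-free policy on a collision channel of bandwidth $W\ln(1+P)$. Let $Y_i$ be the resulting collision-free measures.

Fix $\omega$ and number the operators so that $P_1\ge P_2\ge\cdots$. The rate of operator 1 is at most

$$\ln\frac{1+\gamma P_2+P_1}{1+\gamma P_2}\le\ln\frac{1+P_1}{1+P_2}+\ln\frac2\gamma.$$

The first term on the right is its collision-free length at $\omega$. An operator $i\ge2$ with $P_i>0$ has rate at most

$$\frac{P_i}{\gamma\sum_{j\ne i}P_j}\le\frac{P_i}{\gamma\sum_{j\ge2}P_j},$$

and these bounds sum to at most $1/\gamma$. Hence $\sum_i(Y_i^G-Y_i)^+\le\kappa W$, and so

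$$\sum_iE[(A_i-Y_i)^+]\le L+\kappa W.$$

Lemma 3 with $H=H_*$, applied to the bandwidth $W\ln(1+P)$, completes the proof. ∎
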